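# Information matrix equivalence under a misspecified copula: Exact blind spots of the information ratio test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information ratio (IR) test checks a copula model by comparing two information matrices that agree when the model is correct. Zhou (2021) observed that the test seldom rejects the Frank family when the true copula is Gaussian, and left this unexplained. For complete bivariate data, we prove that the information ratio of the Frank family is below one at small positive Gaussian correlations $\rho$ and above one near $\rho=1$. The two matrices therefore agree exactly at some $\rho_0\in(0,1)$, and there the bootstrap IR test is inconsistent. As $\rho\to0$, the test needs a sample of order $\rho^{-4}$, while order $\rho^{-2}$ suffices for another rank test. On compact parameter intervals, the population matrices can also agree under misspecification with censoring. For the Frank family, this happens at some Gaussian copula under each sufficiently light independent censoring law. For the Clayton family, it happens at every sufficiently weak positive Frank dependence, with exponential margins and a common exponential censoring time whose censoring rate is between 58% and 60%.

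**Key words:** censoring, detection boundary, Frank copula, Gaussian copula, information ratio test, omnibus test.

## 1 Introduction

One of the first exercises in likelihood theory is to differentiate $\int f(x;\theta)\,dx=1$ twice. With $\ell=\log f$, it gives

$$\mathbb E[-\ell_{\theta\theta}]=\mathbb E[\ell_\theta\ell_\theta']$$

when $f$ generates the data. The left side is the *sensitivity matrix* $S$ and the right side is the *variability matrix* $V$. White (1982) based a specification test on $V-S$, and Zhou et al. (2012) based the IR test on $S^{-1}V$.

Copula versions of these tests are attractive because they require no tuning parameters. For complete data they were developed by Huang and Prokhorov (2014), Zhang et al. (2016) and Prokhorov et al. (2019). Zhou (2021) proved the equivalence $S=V$ under right censoring and constructed the corresponding IR test; see also Sun et al. (2023).

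Zhou (2021, Section 2.2 and Appendix A) further argues that misspecification forces $S\ne V$, and describes the test as omnibus. That argument does not exclude cancellation within an integral. Indeed, it is classical that finitely many moment conditions cannot detect all alternatives (Newey, 1985; Bierens, 1990). This fact, however, concerns alternatives designed against the test. It leaves open the guarantee that a user needs: does the test at least separate the standard copula families from one another?

The simulation in Zhou (2021, Section 5.3) raises a doubt. Frank was rarely rejected under Gaussian data, at every sample size, dependence level and censoring rate considered. The test did better with the two roles exchanged. The paper asks for further investigation.

We show that the guarantee fails. Our first contribution concerns complete data. Under Gaussian copulas, the Frank information ratio stays bounded and *crosses* one at a positive correlation. With the roles exchanged, the ratio diverges as dependence grows. Our second contribution is to find exact equivalence under misspecification with censoring, including a Clayton–Frank example within the exponential design of Zhou's simulation. Our third is a lower bound for complete data: against weak Gaussian dependence, the IR test needs the square of the optimal order of sample size.

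To our knowledge, exact failures of these tests between these standard families have not been established before. The sign-change argument itself is elementary; Grendar (2026), for example, applies one to the logrank test. The work here lies in determining the signs.

Section 2 studies the population matrices, Section 3 studies power, and Section 4 concludes. Proofs are in the Appendix.

## 2 Information Matrix Equivalence under Misspecification

### 2.1 Likelihood Function

Let $(T_1,T_2)$ have continuous marginal survival functions $H_1,H_2$. Put $Y_r=H_r(T_r)$, so that the true survival copula is the distribution function of $(Y_1,Y_2)$. The censoring times $(C_1,C_2)$ are independent of $(T_1,T_2)$. We observe $X_r=\min(T_r,C_r)$ and $\delta_r=I(T_r\le C_r)$, and write $U_r=H_r(X_r)$. Complete data correspond to $C_1=C_2=\infty$.

Let $\mathbb C(u,v;\theta)$ be the assumed copula, with scalar $\theta\in\Theta$. The log-likelihood $\ell$ is the logarithm of $\partial_u\partial_v\mathbb C$, $\partial_u\mathbb C$, $\partial_v\mathbb C$ or $\mathbb C$ at $(U_1,U_2)$, according as $(\delta_1,\delta_2)$ is $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$. The pseudo-true value $\theta^*$ maximizes $\mathbb E\ell$ under the true law. Put $\Delta=\ell_\theta^2+\ell_{\theta\theta}$, and define at $\theta^*$

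$$S=\mathbb E[-\ell_{\theta\theta}],\qquad V=\mathbb E[\ell_\theta^2],\qquad A=V-S=\mathbb E\Delta,\qquad R=V/S .$$

**Definition 1.** Given a censoring law, a true copula outside the assumed family is a **blind spot** if $\theta^*$ is unique and interior to $\Theta$, and $S=V>0$.

The Frank and Clayton copulas are

$$-\frac1\theta\log\Big\{1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\Big\}\qquad\text{and}\qquad(u^{-\theta}+v^{-\theta}-1)^{-1/\theta},$$

both equal to $uv$ at $\theta=0$. Frank densities are bounded. Gaussian densities with $\rho\neq0$ and Clayton densities with $\theta>0$ are unbounded, so none of them is Frank.

### 2.2 Complete Data

Define the constants

$$b=1-\frac6\pi\arcsin\frac13\approx0.35096,\qquad\kappa=\frac{9(94-675b^2)}{50\pi^2}\approx0.198 .$$

**Theorem 1 (A Gaussian blind spot).** *Suppose that the data are complete, the assumed family is Frank with $\Theta=\mathbb R$, and the true copula is Gaussian with correlation $\rho\in(-1,1)$. Then $\theta^*(\rho)$ exists and is unique, $S>0$, and $R(\rho)$ is continuous. Moreover:*

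(a) *$R(\rho)=1-\kappa\rho^2+O(|\rho|^3)$ as $\rho\to0$;*

(b) *$R(\rho)$ tends to a finite limit greater than one as $\rho\to1$;*

(c) *the Gaussian copula is a blind spot for some $\rho_0\in(0,1)$.*

The proof is in Appendix A. In part (a), radial symmetry removes the linear term, and the quadratic term is computed exactly. In part (b), the Frank model becomes a logistic scale model for $Y_2-Y_1$, whereas the true law becomes a normal scale mixture.

Exchanging the roles of the families gives different behavior.

**Proposition 1.** *Suppose that the data are complete, the assumed family is Gaussian, and the true copula is Frank with parameter $\eta$. Then $R\to\infty$ as $\eta\to\infty$.*

The proof is in Appendix B. Thus the discrepancy $R-1$ is bounded and changes sign in one direction, and is unbounded in the other. This agrees with the asymmetry that Zhou reported.

### 2.3 Censored Data

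From now on, the Frank parameter space is $\Theta=[-K,K]$, where $K$ is any sufficiently large constant.

**Theorem 2.** *Suppose that the assumed family is Frank and the true copula is Gaussian.*

(a) *There is $\varepsilon>0$ such that every censoring law with $\Pr(\delta_1=0)+\Pr(\delta_2=0)<\varepsilon$ has a blind spot with $\rho\in(0,1)$.*

*Suppose in addition that $H_1=H_2$ and $C_1=C_2$.*

(b) *For each $r\in(0,1)$, some censoring law with censoring rate $r$ has a blind spot with $\rho\in(0,1)$.*

(c) *If follow-up ends at the median event time, then $R=1+\kappa'\rho+O(\rho^2)$ as $\rho\to0$, where $\kappa'\approx0.053$.*

(d) *Let follow-up end at the median with probability $q$ and be complete otherwise. Every sufficiently small $\rho>0$ is a blind spot for some $q\in(0,1)$.*

The next example uses Zhou's simulation design. The margins are standard exponential, and the common censoring time is exponential with hazard $\gamma$. The censoring rate is then $\gamma/(1+\gamma)$.

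**Theorem 3 (A critical censoring rate).** *In this design, let the assumed family be Clayton with $\Theta=[0,K']$ for any $K'>0$. For every sufficiently small $\eta>0$, the Frank copula with parameter $\eta$ is a blind spot for some $\gamma\in(1.4,1.5)$. The corresponding censoring rate lies between $7/12$ and $3/5$.*

Both theorems are proved in Appendix C, by perturbing Theorem 1 or by expanding around independence.

## 3 Asymptotic Power of the IR Test

### 3.1 IR Statistic and Bootstrap

In this section the assumed family is Frank, and we use the procedure of Zhou (2021). The margins are estimated by Kaplan–Meier, and $\hat\theta_n$ maximizes the resulting pseudo-likelihood over $\Theta$. The statistic is $R_n=\hat V_n/\hat S_n$, where $\hat V_n$ and $\hat S_n$ are the sample averages of $\ell_\theta^2$ and $-\ell_{\theta\theta}$.

A bootstrap sample is drawn from the Frank copula with parameter $\hat\theta_n$ and transformed by the inverse estimated margins. Let $\hat\sigma_n$ be the sample standard deviation of $B_n\geq2$ replicates of $R_n$. The test at level $\alpha\in(0,1)$ rejects when $|R_n-1|>z_{\alpha/2}\hat\sigma_n$.

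The White statistic $\hat V_n-\hat S_n$ and the log information matrix statistic $\log\hat S_n-\log\hat V_n$ are calibrated in the same way, with center zero. So is the leave-one-out pseudo-likelihood ratio (PIOS) statistic of Zhang et al. (2016), with center one.

### 3.2 Fixed and Weak Alternatives

**Theorem 4 (Inconsistency).** *Let the data be complete, with the Gaussian copula of Theorem 1(c). Then $\sqrt n(R_n-1)$ has a centered normal limit. For every $\alpha$ and every sequence $B_n\ge2$,*

$$\limsup_{n\to\infty}\Pr(\text{the IR test rejects Frank})<1 .$$

*The same inequality holds for the White, log information matrix and PIOS tests.*

**Theorem 5 (Detection boundary).** *Let the true copula be Gaussian with correlation $\rho_n\to0$.*

(a) *If the data are complete and $\sqrt n\rho_n^2\to h\in[0,\infty)$, then*

$$\sqrt n(R_n-1)\Rightarrow N(-\kappa h,\,36/25).$$

*If also $B_n\to\infty$, the upper limit of the power is at most $\Pr(|N(0,1)-5\kappa h/6|>z_{\alpha/2})$. This bound equals $\alpha$ when $h=0$.*

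(b) *For complete data, there is a rank test of asymptotic level at most $\alpha$, uniformly over $\Theta$, whose power tends to one whenever $\sqrt n|\rho_n|\to\infty$.*

(c) *If $H_1=H_2$, follow-up ends at the median and $\sqrt n|\rho_n|\to\infty$, then $\sqrt n|R_n-1|\to\infty$ in probability.*

The proofs are in Appendix D. The rate in (b) is optimal, because independence belongs to the Frank family and is contiguous to Gaussian alternatives with $\rho_n=O(n^{-1/2})$.

Parts (a) and (c) show that censoring can strengthen the signal in the IR statistic. When $n^{-1/2}\ll|\rho_n|\ll n^{-1/4}$, the statistic has its null limit if all events are observed. It leaves the $n^{-1/2}$ scale if half of them are censored.

## 4 Concluding Remarks

The equivalence proved by Zhou (2021) has no converse even when the true copula is restricted to the families in that paper's simulation. At the complete-data Gaussian blind spot, neither more data nor more bootstrap replicates gives a consistent test. Nor does changing to one of the other three statistics. A remedy must use further features of the data, as the test in Theorem 5(b) does near independence.

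Several questions remain open. We have not located $\rho_0$ or shown that it is unique. Theorems 2 and 3 concern the population matrices, and we have not analyzed the bootstrap under censoring. Finally, Proposition 1 does not assert that the Gaussian test is consistent against every dependent Frank copula.

# Appendix

We write $\bar u=1-u$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Z,N$ are independent standard normal variables.

## A Proof of Theorem 1

We first express the derivatives of $\ell$ as cumulants. We then show that $\theta^*(\rho)$ cannot jump, and finally determine the sign of $A$ at both ends of $(0,1)$.

**Derivatives of the Frank log-likelihood.** Put $m(L)=\int_0^Le^{-\theta t}dt$. Let $E_L$ have density $e^{-\theta t}/m(L)$ on $[0,L]$, with mean $\mu(L)$ and variance $\sigma^2(L)$. For $\theta>0$,

$$\theta\mu(L)=1-\frac{\theta L}{e^{\theta L}-1},\qquad\theta^2\sigma^2(L)=w(\theta L),\qquad w(s)=1-\frac{(s/2)^2}{\sinh^2(s/2)} .$$

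Both quantities increase from 0 to 1 as functions of $\theta L$. The Frank log-density is

$$\ell=\log m(1)-\theta(u+v)-2\log\{e^{-\theta u}m(\bar u)+e^{-\theta v}m(u)\}.$$

It is smooth on $\mathbb R\times[0,1]^2$ and satisfies

$$\ell(\theta;u,v)=\ell(\theta;v,u)=\ell(\theta;\bar u,\bar v)=\ell(-\theta;u,\bar v).$$

Let $p$ be the share of the first term inside the braces, so that

$$z:=\operatorname{logit}p=\theta(v-u)+\log\{m(\bar u)/m(u)\}.$$

Let $\Xi$ equal $u+E_{\bar u}$ with probability $p$, and $v+E_u$ otherwise. Differentiating the log-Laplace transforms gives

$$\ell_\theta=(2p-1)(u-v)+2p\mu(\bar u)+2\bar p\mu(u)-\mu(1),\qquad\ell_{\theta\theta}=\sigma^2(1)-2\operatorname{Var}\Xi .\tag{1}$$

Similarly, $\ell_{\theta\theta\theta}$ is twice the third cumulant of $\Xi$ minus that of $E_1$. With $\xi=\theta\{u-v+\mu(\bar u)-\mu(u)\}$,

$$\theta^2\operatorname{Var}\Xi=p\,w(\theta\bar u)+\bar p\,w(\theta u)+p\bar p\,\xi^2 .\tag{2}$$

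At $\theta=0$ we have $p=\bar u$. In terms of $x=2u-1$ and $y=2v-1$, the first three derivatives of $\ell$ at zero are

$$\ell_1=\frac{xy}2,\qquad\ell_2=\frac{(1-x^2)(1-y^2)}8-\frac1{12},\qquad\ell_3=\frac{xy(1-x^2)(1-y^2)}{16}.\tag{3}$$

We need the following auxiliary fact.

**Lemma 1.** *For complete data with any copula, $\mathbb E\ell_{\theta\theta}<0$ for all $\theta$.*

**Proof of Lemma 1.** At $\theta=0$, (3) and Cauchy–Schwarz give $\mathbb E\ell_2\le1/15-1/12<0$. By the symmetries of $\ell$, it remains to treat $\theta>0$. For pointwise bounds we may also assume $0<u=\min(u,v,\bar u,\bar v)$. Then $p/\bar p\ge m(\bar u)/m(u)\ge1$.

*Case $\theta\ge7.5$.* Put $s=\theta u$ and $t=\theta\bar u$. We show that $pw(t)+\bar pw(s)>1/2$, which gives $\ell_{\theta\theta}<0$ by (1) and (2). We use

$$w(1)>0.079,\quad w(2)>0.275,\quad w(3)>0.503,\quad w(4.5)>0.769,\quad w(5.5)>0.875 .$$

If $s\ge3$, the claim is immediate. If $2\le s<3$, then $t>4.5$ and $w(s)+w(t)>1$, which suffices since $p\ge1/2$. If $s<2$, then $t>5.5$, so

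$$(1-e^{-t})\{2w(t)-1\}>0.74 .$$

Considering $s\le1$ and $1<s<2$ separately gives $(1-e^{-s})\{1-2w(s)\}<0.73$. The claim follows from $p/\bar p\ge(1-e^{-t})/(1-e^{-s})$.

*Case $0<\theta<7.5$.* Put $a=\theta^2/20<3$. With $c_j=2^{2j-1}/(2j)!$, the series for $\sinh^2$ gives

$$\frac1{w(2t)}-\frac3{t^2}=1-\frac{\sum_{j\ge3}3c_jt^{2j}}{\sum_{j\ge3}c_{j-1}t^{2j}} .$$

The coefficient ratios $12/\{2j(2j-1)\}$ decrease from $2/5$. A quotient of positive power series with decreasing coefficient ratios is decreasing (Biernacki and Krzyż, 1955). Hence $1/w(s)-12/s^2$ increases from $3/5$, and for $0<L\le1$,

$$w(\theta L)\le\frac53\,\frac{aL^2}{1+aL^2},\qquad\frac{w(\theta L)}{w(\theta)}\ge r(L):=\frac{(1+a)L^2}{1+aL^2}.\tag{4}$$

Put $\omega=u\bar u$, $\nu=1+a\omega$ and $\beta=1-4\omega$. The derivative of $\log m(L)+\theta\mu(L)$ in $L$ is $\{1-w(\theta L)\}/L$. Using (4) with $5/3$ increased to $2$, we obtain

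$$z+\xi=\int_u^{\bar u}\frac{1-w(\theta L)}L\,dL\ge\log\frac{\bar u(1+au^2)}{u(1+a\bar u^2)} .$$

Thus $p_0$, defined by $\operatorname{logit}p_0=z+\xi$, satisfies $p_0\ge\bar u(1+au^2)/\nu$.

For any $D\ge0$,

$$pD+p\bar p\xi^2\ge p_0D-D^2/16 .\tag{5}$$

This is clear if $p\ge p_0$. Otherwise, concavity of the logistic function on $[0,\infty)$ gives $p_0-p\le p\bar p\xi$, and completing the square gives (5).

Define

$$\Lambda=\frac{1+a}{(1+au^2)(1+a\bar u^2)}=\frac{1+a}{1+a-a\omega(2-a\omega)}\le\frac{1+a}{(1+a/4)^2}\le\frac43 .$$

Then $\{r(\bar u)-r(u)\}^2=\Lambda^2\beta$, and the bound on $p_0$ gives $p_0r(\bar u)+\bar p_0r(u)\ge\Lambda(\omega\nu+\beta/\nu)$. Apply (4) and (5) to (2), with $D=w(\theta)\{r(\bar u)-r(u)\}$. The result is

$$\frac{\operatorname{Var}\Xi}{\sigma^2(1)}\ge\Lambda\Big\{\omega\nu+\frac\beta\nu-\frac{5a\beta}{36(1+a)}\Big\}=J+\frac{a\Lambda}{1+a}F,$$

where

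$$J=\frac12+\frac{3-a}6(1-6\omega),\qquad F=(1+a)\Big(\omega^2-\omega+\frac16-\frac{\omega\beta}\nu\Big)-\frac{5\beta}{36}+J\omega(2-a\omega).$$

Use $1/\nu\le1-a\omega/2$ and put $t=a/3$. Expanding gives $F\ge(1-t)^2F_0+2t(1-t)F_1+t^2F_2$, with

$$F_0=\tfrac1{36}+\tfrac59\omega-\omega^2,\qquad F_1=\big(\tfrac5{18}-\tfrac{53}{18}\omega+\tfrac{35}4\omega^2\big)+\tfrac32\omega^3,$$

$$F_2=\big(\tfrac{13}{36}-\tfrac{34}9\omega+\tfrac{21}2\omega^2\big)+24\big(\omega-\tfrac16\big)^2\big(\tfrac14-\omega\big).$$

The two quadratics in parentheses have negative discriminants. So $F_0,F_1,F_2$ are positive on $[0,1/4]$, and $\operatorname{Var}\Xi>J\sigma^2(1)$.

For a general point $(u,v)$, this bound holds with $\omega=\min(u\bar u,v\bar v)\le u\bar u$. Consequently,

$$\ell_{\theta\theta}<-\sigma^2(1)\,\frac{3-a}3\,(1-6u\bar u).$$

The right side has mean zero for uniform $u$, which proves the lemma. ∎

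**The pseudo-true value.** By (1), $\mathbb E\ell_\theta\to-\mathbb E|Y_1-Y_2|<0$ as $\theta\to\infty$. By reflection, the limit at $-\infty$ is positive. Lemma 1 gives a unique maximizer $\theta^*(\rho)$, with $S>0$. The expectations involved are jointly continuous in $(\theta,\rho)$, so $\theta^*$ and $R$ are continuous.

**Proof of part (a).** Write $\Delta=\Delta_0+\theta\Delta_1+\theta^2\Delta_2+O(|\theta|^3)$, uniformly on the square. By (3),

$$\Delta_0=\tfrac38\big(x^2-\tfrac13\big)\big(y^2-\tfrac13\big),\qquad\Delta_1=xy\big\{\tfrac3{16}(1-x^2)(1-y^2)-\tfrac1{12}\big\}.$$

Let $\mathbb E_\rho$ denote expectation under the Gaussian copula. Polynomial integration gives

$$\mathbb E_0\ell_2=-\tfrac1{36},\qquad\mathbb E_0\Delta_0^2=\tfrac1{900},\qquad\mathbb E_0[\Delta_1\ell_1]=-\tfrac2{675}.$$

The Frank density is $1+\theta\ell_1+\theta^2\Delta_0/2+O(|\theta|^3)$, and $\Delta$ has mean zero under it. Taking the coefficient of $\theta^2$ in this identity gives

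$$\mathbb E_0\Delta_2=\tfrac2{675}-\tfrac1{1800}=\tfrac{13}{5400}.$$

For $x=2\Phi(Z)-1$, Gaussian integration by parts gives

$$\mathbb E[xZ]=\frac1{\sqrt\pi},\qquad\mathbb E[x^2(Z^2-1)]=\frac2{\pi\sqrt3},\qquad\mathbb E[x(1-x^2)Z]=\frac b{\sqrt\pi}.$$

The last formula uses $\mathbb E\{2\Phi(Z/\sqrt2)-1\}^2=(2/\pi)\arcsin(1/3)$. Mehler's expansion of the Gaussian density in Hermite polynomials now yields

$$\mathbb E_\rho\ell_1=\frac\rho{2\pi}+O(|\rho|^3),\qquad\mathbb E_\rho\Delta_0=\frac{\rho^2}{4\pi^2}+O(\rho^4),\qquad\mathbb E_\rho\Delta_1=\frac\rho\pi\Big(\frac{3b^2}{16}-\frac1{12}\Big)+O(|\rho|^3).$$

The score equation gives $\theta^*=18\rho/\pi+O(\rho^2)$, and $S=1/36+O(|\rho|)$. Therefore

$$A=\frac{\rho^2}{\pi^2}\Big\{\frac14+18\Big(\frac{3b^2}{16}-\frac1{12}\Big)+\frac{324\cdot13}{5400}\Big\}+O(|\rho|^3)=-\frac\kappa{36}\rho^2+O(|\rho|^3).$$

**Proof of part (b).** Put $\epsilon=\sqrt{1-\rho^2}$, $Y_1=\Phi(Z)$ and $Y_2=\Phi(\rho Z+\epsilon N)$. Take $\theta=\sqrt{2\pi\lambda}/\epsilon$. As $\rho\to1$,

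$$\theta(Y_2-Y_1)\to W:=\sqrt{\lambda s}\,N,\qquad s=e^{-Z^2}.$$

The left side is dominated by a constant times $|Z|+|N|$. By (1) and (2),

$$\theta\ell_\theta\to1-W\tanh(W/2),\qquad\theta^2\ell_{\theta\theta}\to-1-\tfrac12W^2\operatorname{sech}^2(W/2).$$

The expectations of $\theta\ell_\theta$, of its square and of $\theta^2\ell_{\theta\theta}$ converge by domination. This remains true when $\lambda$ varies and has a positive limit.

The function $G(\lambda)=\mathbb E[W\tanh(W/2)]$ increases strictly from 0 to $\infty$. Let $G(\lambda_*)=1$. The expected score is decreasing in $\theta$, so $\epsilon\theta^*\to\sqrt{2\pi\lambda_*}$. In particular, $\theta^{*2}S$ has a finite positive limit.

Let $\widetilde{\mathbb E}$ denote expectation reweighted by $s/\mathbb Es=\sqrt3\,s$. Define

$$k(t)=\mathbb E\operatorname{sech}^2(\sqrt tN/2),\qquad j(t)=\mathbb E\big[(1+\tfrac32N^2)\operatorname{sech}^2(\sqrt tN/2)\big].$$

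Integration by parts in $N$ gives $G(\lambda)=\lambda\,\widetilde{\mathbb E}k(\lambda s)/(2\sqrt3)$. At $\lambda=\lambda_*$ it also gives

$$\theta^{*2}A\to\mathbb E\big[W^2-2W\tanh(W/2)-\tfrac32W^2\operatorname{sech}^2(W/2)\big]=\frac{\lambda_*}{\sqrt3}\{1-\widetilde{\mathbb E}j(\lambda_*s)\}.$$

Since $j$ decreases, it suffices to show that $G(5.6)<1$ and $\widetilde{\mathbb E}j(5.6s)<1$.

The product formula for $\cosh$ shows that $k$ and $j$ are completely monotone. In particular, their fourth derivatives are nonnegative. A function with this property lies below its cubic Hermite interpolant on $[0,1]$ with nodes $0,s_0,s_0,1$.

The moments $M_i=\widetilde{\mathbb E}s^i$ equal $\sqrt{3/(2i+3)}$. Choose $s_0=(M_2-M_3)/(M_1-M_2)\approx0.6445$, so that $\widetilde{\mathbb E}[s(s-s_0)(s-1)]=0$. The mean of the interpolant is then a weighted average of the values at $0,s_0,1$, with weights $0.03930$, $0.52350$, $0.43720$ to five decimals. As $5.6s_0>3.6$, both $f=k$ and $f=j$ satisfy

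$$\widetilde{\mathbb E}f(5.6s)\le0.0394f(0)+0.5236f(3.6)+0.4373f(5.6).\tag{6}$$

Write $k(t)$ and $j(t)$ as integrals over $y=\sqrt tN$. Summing the integrands over the integers $|y|\le9$ gives the following values. The omitted integers contribute less than $10^{-5}$.

| $t$ | sum for $k$ | sum for $j$ |
|---|---|---|
| 3.6 | 0.6248 | 1.0208 |
| 5.6 | 0.5443 | 0.8136 |

To bound the error we use Trefethen and Weideman (2014, Theorem 5.1). Suppose an integrand is analytic and decays uniformly in $|\operatorname{Im}y|<d$, and its absolute integral along every horizontal line in the strip is at most $M$. Then its sum over the integers differs from its integral by at most $2M/(e^{2\pi d}-1)$.

For $d=\pi/2$ we have $|\operatorname{sech}^2(y/2)|\le2$. For $t\ge3.6$ we may therefore take

$$M=2e^{\pi^2/(8t)}\{5/2+3\pi^2/(8t)\}<10 .$$

The error is below $0.0011$. Hence $k(3.6)<0.627$, $k(5.6)<0.546$, $j(3.6)<1.023$ and $j(5.6)<0.816$. With $k(0)=1$ and $j(0)=5/2$, (6) gives $G(5.6)<0.99$ and $\widetilde{\mathbb E}j(5.6s)<0.992$.

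**Proof of part (c).** Parts (a) and (b) give $0<\rho_-<\rho_+<1$ with $R(\rho_-)<1<R(\rho_+)$. The intermediate value theorem completes the proof. ∎

In the remaining proofs, $K$ is any number exceeding $|\theta^*(\rho)|$ for all $\rho\in[\rho_-,\rho_+]$.

## B Proof of Proposition 1

Let $Z_i=\Phi^{-1}(Y_i)$. The pseudo-true Gaussian parameter is their correlation $r$. Let $W_\pm$ be the standardized versions of $Z_1\pm Z_2$, and put $k_\pm=\mathbb EW_\pm^4-3$. Then

$$\ell_\rho=\frac{W_+^2-1}{2(1+r)}-\frac{W_-^2-1}{2(1-r)},\qquad S=\frac{1+r^2}{(1-r^2)^2}.$$

The identity $\mathbb EZ_1^4+\mathbb EZ_2^4=6$ reads

$$(1+r)^2k_++(1-r)^2k_-+6(1-r^2)(\mathbb EW_+^2W_-^2-1)=0 .$$

Eliminating the mixed moment from $V$ gives

$$R-1=\frac{(1-r+r^2)k_++(1+r+r^2)k_-}{3(1+r^2)} .$$

Since $k_+\ge-2$, it suffices to show that $k_-\to\infty$.

Under the Frank copula, $\Pr(Y_1\le u\mid Y_2=v)=\bar p$, with $p$ as in Appendix A and $\theta=\eta$. Hence $\eta(Z_1-Z_2)\Rightarrow L/\phi(Z)$, where $L$ is standard logistic and independent of $Z$. This limit has infinite variance, so Fatou's lemma gives $\eta^2\mathbb E(Z_1-Z_2)^2\to\infty$.

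It follows that $W_-\to0$ in probability, although $\mathbb EW_-^2=1$. Fourth moments bounded along a subsequence would make $W_-^2$ uniformly integrable along it, which is impossible. ∎

## C Proofs of Theorems 2 and 3

For the Frank family, $\partial_u\mathbb C/v$, $\partial_v\mathbb C/u$ and $\mathbb C/(uv)$ are averages of the positive smooth density. Thus, for every censoring status, the $\theta$-derivatives of $\ell$ are smooth and bounded on $\Theta\times[0,1]^2$.

**Proof of Theorem 2(a) and (b).** Consider $\mathbb E\ell_\theta$, $\mathbb E\ell_{\theta\theta}$ and $\mathbb E\ell_\theta^2$ as functions on $\Theta\times[\rho_-,\rho_+]$. For complete data, $\mathbb E\ell_{\theta\theta}$ is negative and bounded away from zero. The expected score has an interior root, and $A(\rho_-)<0<A(\rho_+)$. These properties survive small uniform perturbations of the three functions, and also multiplication by a common positive constant. Under any censoring law the functions are continuous, so the properties imply a blind spot.

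In (a), censoring changes each function by $O(\varepsilon)$, uniformly over the censoring law.

For (b), choose $t_\zeta$ with $H_1(t_\zeta)=1-\zeta$. Censor at $t_\zeta$ with probability $r/(1-\zeta)$, and do not censor otherwise. The censoring rate is $r$. A pair followed only to $t_\zeta$ has an observed event with probability at most $2\zeta$. Otherwise it contributes $\log\mathbb C(1-\zeta,1-\zeta;\theta)$, whose $\theta$-derivatives tend uniformly to zero with $\zeta$. So the three functions converge uniformly to $1-r$ times their complete-data versions as $\zeta\to0$. ∎

**Expansion around independence.** Let the assumed density be $1+\theta s+\theta^2\Delta_0/2+\cdots$ and the true density be $1+\eta g+\cdots$. For the observed data $O$, define

$$\langle f,f'\rangle=\mathbb E_0[\mathbb E_0(f\mid O)\,\mathbb E_0(f'\mid O)],$$

where $\mathbb E_0$ refers to independence.

**Lemma 2.** *In the settings of Theorem 2(c), (d) (with $\eta=\rho$) and Theorem 3 (with $\eta>0$), the pseudo-true value is unique and interior for small $\eta$. It is continuous in $q\in[0,1]$, respectively $\gamma\in[1.4,1.5]$. Uniformly in these parameters, $S=\langle s,s\rangle+O(|\eta|)$ and*

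$$A=\eta\Big\{\langle\Delta_0,g\rangle-\frac{\langle\Delta_0,s\rangle\langle s,g\rangle}{\langle s,s\rangle}\Big\}+O(\eta^2).\tag{7}$$

**Proof of Lemma 2.** The required expectations are smooth in $(\theta,\eta)$ for small $\eta$, with derivatives continuous in the censoring parameter. For the Frank family this follows from boundedness and Mehler's expansion.

For the Clayton family, put $\Psi(\theta)=\log(e^{\theta X_1}+e^{\theta X_2}-1)$. Then

$$\ell=\delta_1\delta_2\log(1+\theta)+(1+\theta)(\delta_1X_1+\delta_2X_2)-(\delta_1+\delta_2)\Psi(\theta)-\int_0^1\Psi'(t\theta)\,dt .$$

Each derivative of $\Psi$ is a polynomial in $X_1,X_2$ and the ratios $e^{\theta X_r-\Psi}\in[0,1]$. This gives integrable bounds on $[0,K']$.

At $\eta=0$ the model is correct and identifiable. So $\theta=0$ is the unique maximizer, with second derivative $-\langle s,s\rangle<0$. By compactness, for small $\eta$ all maximizers lie in a fixed neighborhood of zero on which the criterion is strictly concave. The score equation gives

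$$\theta^*=\eta\langle s,g\rangle/\langle s,s\rangle+O(\eta^2).$$

For Clayton this value is interior, because $\langle s,g\rangle>0$ by (8) below.

At $\theta=0$ we have $\ell_\theta=\mathbb E_0(s\mid O)$ and $\Delta=\mathbb E_0(\Delta_0\mid O)$. Differentiating the information matrix equivalence in $\theta$ gives $\mathbb E_0\Delta_\theta=-\langle\Delta_0,s\rangle$. Hence $A=\eta\langle\Delta_0,g\rangle-\theta^*\langle\Delta_0,s\rangle+O(\eta^2)$, which is (7). ∎

**Proof of Theorem 2(c) and (d).** Regard $x=2u-1$, $P=(3x^2-1)/2$ and $Z=\Phi^{-1}(u)$ as functions of $u$. Then $s=x\otimes x/2$, $\Delta_0=P\otimes P/6$ and $g=Z\otimes Z$. Under censoring at the median, $\langle f\otimes f,f'\otimes f'\rangle=[f,f']^2$, where

$$[f,f']=\int_{1/2}^1ff'\,du+2\int_0^{1/2}f\,du\int_0^{1/2}f'\,du .$$

Integration gives $[x,x]=7/24$, $[P,x]=1/16$ and

$$[x,Z]=\frac1{2\sqrt\pi}+\frac1{2\sqrt{2\pi}}\approx0.48157,\qquad[P,Z]=\frac{3\arctan(1/\sqrt2)}{\pi^{3/2}}-\frac1{2\sqrt{2\pi}}\approx0.13212 .$$

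By (7),

$$\kappa'=\frac{2}{3[x,x]^2}\Big\{[P,Z]^2-\frac{9}{196}[x,Z]^2\Big\}\approx0.053,$$

which proves (c). For small $\rho>0$, we now have $A>0$ at $q=1$. Theorem 1(a) gives $A<0$ at $q=0$. Continuity in $q$ proves (d). ∎

**Proof of Theorem 3.** Use the time coordinates $t_1=-\log u$ and $t_2=-\log v$. The Clayton copula has the expansion

$$uv\{1+\theta t_1t_2+\tfrac12\theta^2(t_1^2t_2^2-t_1^2t_2-t_1t_2^2)+\cdots\},$$

and the Frank copula has the expansion $uv\{1+\tfrac12\eta(1-e^{-t_1})(1-e^{-t_2})+\cdots\}$.

For smooth functions with $\psi(0)=\chi(0)=0$, differentiation in $c$ verifies

$$\int_0^c(\psi-\psi')(\chi-\chi')e^{-t}dt+\psi(c)\chi(c)e^{-c}=\int_0^c\psi'\chi'e^{-t}dt .$$

This is a form of the hazard representation of Efron and Johnstone (1990). Apply it in each coordinate and average over the censoring time. If $f$ and $f'$ are the mixed $(u,v)$-derivatives of $uv\psi$ and $uv\chi$, for coefficients $\psi,\chi$ in the expansions above, we obtain

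$$\langle f,f'\rangle=\int_0^\infty\!\!\int_0^\infty\psi_{t_1t_2}\,\chi_{t_1t_2}\,e^{-t_1-t_2-\gamma\max(t_1,t_2)}\,dt_1dt_2 .\tag{8}$$

For $s$, $\Delta_0$ and $g$, the mixed derivatives in (8) are $1$, $4t_1t_2-2t_1-2t_2$ and $e^{-t_1-t_2}/2$.

The coefficient in (7) therefore equals $\langle s,g\rangle(D_2-D_1)$. Here $D_a$ is the mean of $4t_1t_2-2t_1-2t_2$ under the density proportional to $e^{-a(t_1+t_2)-\gamma\max(t_1,t_2)}$. Under this density, $\min(t_1,t_2)$ and $|t_1-t_2|$ are independent exponentials with rates $2a+\gamma$ and $a+\gamma$. Thus

$$D_2-D_1=\frac8{(4+\gamma)^2}-\frac6{4+\gamma}-\frac8{(2+\gamma)^2}+\frac8{2+\gamma}-\frac2{1+\gamma}.$$

This is less than $-0.009$ at $\gamma=1.4$ and greater than $0.006$ at $\gamma=1.5$. For small $\eta>0$, $A$ has the same signs at these two points, and it vanishes between them by continuity. ∎

## D Proofs of Theorems 4 and 5

We use the rank expansion of Genest et al. (1995), in a form that allows the copula to vary with $n$.

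**Lemma 3.** *Let the data be complete, with copulas $\mathbb C_n$ converging to a copula whose Frank pseudo-true value is interior to $\Theta$. Suppose $A(\mathbb C_n)=O(n^{-1/2})$. Then $\sqrt n\{R_n-R(\mathbb C_n)\}\Rightarrow N(0,\sigma_R^2)$, where $\sigma_R^2$ depends only on the limiting copula. It is positive if that copula has a positive density, and equals $36/25$ at independence.*

**Proof of Lemma 3.** Uniformly in $i$ and in the copula, the pseudo-observations satisfy $\hat U_{ir}-Y_{ir}=O_p(n^{-1/2})$. For smooth $f$, put

$$f_1(t)=\mathbb E[f_u(Y_1,Y_2)\{I(t\le Y_1)-Y_1\}],$$

and define $f_2$ similarly. Taylor expansion, followed by Hoeffding's projection of a V-statistic with bounded kernel, gives

$$\frac1n\sum_if(\hat U_{i1},\hat U_{i2})=\frac1n\sum_i\{f(Y_{i1},Y_{i2})+f_1(Y_{i1})+f_2(Y_{i2})\}+O_p(n^{-1}).\tag{9}$$

The remainder bound is uniform in the copula.

The pseudo-likelihood and its derivatives converge uniformly on $\Theta$. By Lemma 1, the criterion is strongly concave with probability tending to one. Hence $\hat\theta_n-\theta^*(\mathbb C_n)=O_p(n^{-1/2})$.

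Expand the score equation and $\hat V_n-\hat S_n$ around $\theta^*(\mathbb C_n)$. Up to $o_p(n^{-1/2})$, the latter is the left side of (9) with

$$f=\Delta-\lambda\ell_\theta,\qquad\lambda=\mathbb E\Delta_\theta/\mathbb E\ell_{\theta\theta}.$$

The summands on the right of (9) are bounded and have mean $A(\mathbb C_n)$. Their variances converge, because $f,f_1,f_2$ converge uniformly. The central limit theorem for triangular arrays gives the result, with $\sigma_R^2=\operatorname{Var}(f+f_1+f_2)/S^2$. At independence, $\lambda=0$ and $f_1=f_2=0$, so $\sigma_R^2=36^2/900$.

Suppose the density is positive and $\sigma_R=0$. Then $f$ is a sum of a function of $u$ and a function of $v$. Abbreviate $\mu=\mu(1)$ and $\sigma^2=\sigma^2(1)$. On the edge $v=0$,

$$f(u,0)=(\mu-u)^2-\lambda(\mu-u)-\sigma^2 .$$

Additivity and the symmetries of $\ell$ imply $f(0,0)=f(1,0)$, so $\lambda=2\mu-1$. Additivity then gives $f(\frac12,\frac12)=\mu\bar\mu-\sigma^2-\frac12$. But (1) gives

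$$f(\tfrac12,\tfrac12)\ge-\lambda^2/4+\sigma^2-2\sigma^2(\tfrac12)\ge\mu\bar\mu-\tfrac14-\sigma^2,$$

a contradiction. ∎

**The bootstrap.** With complete data, the inverse estimated margins round the bootstrap uniforms to cells of length $1/n$. The largest cell count is $O_p(\log n)$. Rounding therefore changes the pseudo-observations, and the remainder in (9), by $O_p(n^{-1}\log n)$.

Suppose $\hat\theta_n\to\theta_0$ in probability, with $\theta_0$ interior. Lemma 3 then applies along subsequences to the bootstrap copulas. Given the data, a replicate of $\sqrt n(R_n-1)$ converges in law, in probability, to $N(0,\sigma_0^2)$. Here $\sigma_0>0$ is the value of $\sigma_R$ for the Frank copula with parameter $\theta_0$.

**Proof of Theorem 4.** The normal limit follows from Lemma 3 and $A=0$.

Clip the replicates of $\sqrt n(R_n-1)$ to $[-1,1]$, and let $v_n$ be their sample variance. Clipping contracts pairwise differences, so $v_n\le n\hat\sigma_n^2$. Also $v_n\le2$, and its conditional mean tends in probability to a constant $v_0>0$. Hence

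$$\Pr(n\hat\sigma_n^2\ge v_0/2\mid\text{data})\ge v_0/4+o_p(1).$$

The event $\sqrt n|R_n-1|\le z_{\alpha/2}\sqrt{v_0/2}$ depends only on the data and has a positive limiting probability. So the probability of not rejecting has a positive lower limit.

The White and log statistics equal $\hat S_n(R_n-1)$ and $-\log R_n$. The same argument applies to them.

For PIOS, we use the leave-one-out expansion of Presnell and Boos (2004). Let $\hat\theta_{(-i)}$ omit the $i$th pseudo-observation. Bounded derivatives and strong concavity give, uniformly in $i$,

$$\hat\theta_n-\hat\theta_{(-i)}=\ell_\theta(\hat\theta_n;\hat U_{i1},\hat U_{i2})/(n\hat S_n)+O_p(n^{-2}).$$

Therefore the PIOS statistic $\sum_i\{\ell(\hat\theta_n;\hat U_{i1},\hat U_{i2})-\ell(\hat\theta_{(-i)};\hat U_{i1},\hat U_{i2})\}$ equals $R_n+O_p(n^{-1})$, in the data and in each replicate. The argument again applies. ∎

**Proof of Theorem 5.** (a) The normal limit follows from Lemma 3 and Theorem 1(a). The bootstrap limit has $\sigma_0=6/5$. Clip the replicates at a large fixed level and apply the conditional law of large numbers, using $B_n\to\infty$. For each $\varepsilon>0$ this gives $\Pr(\sqrt n\hat\sigma_n\ge6/5-\varepsilon)\to1$, and the power bound follows.

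(b) Let $f(u,v)=x(1-x^2)y(1-y^2)$, and let $e(\theta)$ be its mean under the Frank copula. Put

$$Q_n=\frac1n\sum_if(\hat U_{i1},\hat U_{i2})-e(\hat\theta_n).$$

By (9) and strong concavity, $\sqrt nQ_n=O_p(1)$ uniformly over the Frank copulas with $\theta\in\Theta$. Rejecting when $\sqrt n|Q_n|$ exceeds a sufficiently large constant therefore gives the required level.

From Appendix A, $e(\theta)=2\theta/225+O(\theta^2)$, $\mathbb E_\rho f=b^2\rho/\pi+O(|\rho|^3)$ and $\theta^*=18\rho/\pi+O(\rho^2)$. Under the alternatives,

$$Q_n=(b^2-4/25)\rho_n/\pi+O(\rho_n^2)+O_p(n^{-1/2}).$$

Since $b^2<0.124<4/25$, the power tends to one.

(c) Up to the end of follow-up, the Kaplan–Meier estimators are empirical survival functions, with uniform error $O_p(n^{-1/2})$. The derivatives of $\ell$ are smooth and bounded for each censoring status. Uniform convergence and the local strict concavity in the proof of Lemma 2 give $\hat\theta_n-\theta^*=O_p(n^{-1/2})$. Hence $R_n=R(\rho_n)+O_p(n^{-1/2})$, and Theorem 2(c) completes the proof. ∎
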